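# Convexity of joint chance constraints with skewed dependent rows above a dimension-free threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint linear chance constraint requires all rows of a random system $Vx\le D$ to hold with probability at least $p$. We study its convexity when the whole matrix is a normal mean-variance mixture $V=M+W\Gamma+\sqrt W G$. The rows are then skewed and dependent, and the copula of $Vx$ changes with $x$. If the density $f$ of $W$ satisfies $-\sqrt w f'(w)/f(w)\to\infty$, we prove that the feasible set is convex on the cone $\Gamma x\ge0$ above an explicit threshold. The threshold does not depend on the number of rows, the number of variables, $M$ or $D$. For matrix-variate laws it does not depend on the row correlations either. When the above limit exists, its being infinite is also necessary for such thresholds to exist at every level of skewness. For generalized hyperbolic laws with $\psi>0$ and large skewness $\beta$, the best threshold is $1-e^{-\Theta(\beta^2)}$. Outside the cone these laws still give eventual convexity, but the threshold must depend on the number of rows.

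## 1 Introduction

This paper concerns the problem
$$\min c^Tx\quad\text{s.t.}\quad \mathbb P(Vx\le D)\ge p,\quad x\in X,$$
in which $V$ is a random $K\times N$ matrix, $D\in\mathbb R^K$, and $X\subseteq\mathbb R^N$ is closed and convex. Its feasible set is
$$S(p):=\{x\in X:\mathbb P(Vx\le D)\ge p\}.$$
The constraint is called *eventually convex* if $S(p)$ is convex for all $p$ above a threshold smaller than one.

For one Gaussian row, the threshold $1/2$ goes back to Kataoka [1]. Prékopa [2] and Burkauskas [3] obtained the same threshold for any number of Gaussian rows whose covariance and cross-covariance matrices are multiples of one matrix. Their theorem is uniform in the size of the problem, the means and the right-hand side.

Later results cover more distributions but lose this uniformity. Henrion and Strugarek [4] treated independent Gaussian rows, with a threshold that depends on the means. Van Ackooij and Malick [5] and Laguel et al. [6] used a radial decomposition of elliptical vectors, with thresholds that can deteriorate with the dimension. Copulas were introduced for separable constraints in [7], and were used to link elliptical rows by Cheng, Houda and Lisser [8] and by Nguyen, Lisser and Liu [9].

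Much less is known for skewed data. Liu, Peng and Lisser [10] studied Gaussian mixtures. Our starting point is the work of Zhang and Lisser [11]. They consider normal mean-variance mixture (NMVM) and generalized hyperbolic (GH) rows, joined by a prescribed Gumbel–Hougaard copula that depends on $x$. Their strongly skewed case assumes that $X$ is compact, excludes the origin, and gives every row nonnegative skewness. They also raise the question of best thresholds. Their subsequent paper [12] is confined to separable constraints, because standardizing a skewed row produces a skewness parameter that depends on the decision.

We work with the joint law of the matrix instead of prescribing a copula:
$$V=M+W\Gamma+\sqrt W\,G.\tag{1}$$
Here $M$ and $\Gamma$ are deterministic, $G$ is a centered Gaussian matrix, and $W>0$ is independent of $G$. Two numbers enter the results. The number $\kappa\ge1$ measures the distance of $G$ from the Prékopa–Burkauskas structure, and $\beta$ bounds the skewness of a single row.

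Our main result, Theorem 6, is a skewed counterpart of the Prékopa–Burkauskas theorem. Under a condition on the tail of $W$ alone, $S(p)$ is convex on the cone $\Gamma x\ge0$ above an explicit threshold that depends only on $\kappa$, $\beta$ and the law of $W$. No log-concavity is assumed, and $X$ may be unbounded and contain the origin. We know of no earlier theorem of this kind for skewed matrices.

We also show that the hypotheses are needed. Theorem 10 identifies $e^{-c\sqrt w}$ as the critical decay of the mixing density. For GH laws, it determines the best threshold up to a constant in the exponent. Theorem 7 removes the sign condition for GH laws at the price of a threshold depending on $K$, and Theorem 11 shows that some dependence on $K$ is unavoidable.

Conditioning on $W$ does not suffice for the proof. For large $W$ the conditional probability can be small, and the conditional Gaussian constraint is then not concave. We handle these values by an integration by parts in $W$, against a function that solves a linear differential equation.

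Section 2 reformulates the problem and states the Gaussian estimates. Section 3 proves the convexity theorems. Section 4 treats the best threshold. The proofs for Section 2 are in Appendix A.

## 2 Reformulation and Gaussian estimates

### 2.1 Preliminaries

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\Gamma_i^T$ for the rows of $\Gamma$. The matrix (1) is GH if $W$ has a generalized inverse Gaussian (GIG) density
$$f(w)\propto w^{\lambda-1}\exp\left(-\tfrac12(\chi/w+\psi w)\right),\qquad \chi,\psi\ge0 .$$
The case $\psi>0$ contains the hyperbolic, normal inverse Gaussian and variance gamma laws. The case $\psi=0$ gives the skewed Student laws.

**Assumption 1.** There are a $K\times K$ correlation matrix $R$, possibly singular, and a positive definite $N\times N$ matrix $\Sigma$ such that
$$R\otimes\Sigma\preceq\operatorname{Cov}(G)\preceq\kappa\,R\otimes\Sigma,\qquad \Gamma_i^T\Sigma^{-1}\Gamma_i\le\beta^2\quad(1\le i\le K).$$
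The entry of $R\otimes\Sigma$ that corresponds to $\operatorname{Cov}(G_{ik},G_{jl})$ is $R_{ij}\Sigma_{kl}$.

Every nonsingular covariance satisfies Assumption 1 for some $\kappa$ and $\beta$. After rescaling rows, the matrix-variate mixtures of [13] satisfy it with $\kappa=1$, whatever their row correlations.

**Remark 1.** Even for $\kappa=1$, the copula of $Vx$ depends on $x$ through $\Gamma x/\sqrt{x^T\Sigma x}$. For any random matrix, however, this copula is constant along rays. The assumptions of [11] make the Gumbel–Hougaard parameter $\theta(x)$ convex. If it is also constant along rays in an open set, then $x\cdot\nabla\theta=0$ and $\nabla^2\theta\,x=-\nabla\theta$. Hence $x^T\nabla^2\theta\,x=0$, and convexity forces $\nabla\theta=0$. This is why we start from the joint law (1).

**Lemma 1.** *Let $F$ be the distribution function of $\mathcal N(0,C)$, where $C\succ0$ and $C_{ii}\ge1$. Put $U=-\ln F$, and let subscripts denote partial derivatives.*

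*(a) $F_i>0$, and $F_{ij}\ge0$ for $i\ne j$. A variation $\dot C$ of $C$ changes $F$ at the rate $\frac12\operatorname{tr}(\dot C\nabla^2F)$. Moreover $y\cdot\nabla F=-\operatorname{tr}(C\nabla^2F)$.*

*(b) $\nabla U^TC\nabla U\le2U$ and $2U\,\nabla^2U\succeq\nabla U\nabla U^T$.*

*(c) If $F(y)=\Phi(u)$ with $u>0$, then $y_i\ge u$ for all $i$, and $y\cdot\nabla F\ge u^2(1-F)$.*

### 2.2 Reformulation of chance constraints

Define
$$P(x,b):=\mathbb P\big(W\Gamma x+\sqrt W Gx\le b\big),$$
$$\mathcal C(p):=\{(x,b):P(x,b)\ge p\},\qquad \mathcal C_+(p):=\{(x,b)\in\mathcal C(p):\Gamma x\ge0\}.$$
Then $S(p)=\{x\in X:(x,D-Mx)\in\mathcal C(p)\}$. Convexity in $(x,b)$ therefore gives convexity of $S(p)$ for all $M$ and $D$ at once.

The function $P$ is positively homogeneous of degree zero. An *arc* is a curve
$$(x(t),b(t))=(x,b)\cos t+(x',b')\sin t,$$
where $x,x'$ are orthonormal for the scalar product defined by $\Sigma$. Along an arc we put
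$$\Psi(t):=P(x(t),b(t)),\qquad a(t):=\Gamma x(t),\qquad a:=\Gamma x,\qquad a':=\Gamma x'.$$
Assumption 1 gives $|a_i|\le\beta$ and $|a_i'|\le\beta$.

**Lemma 2.** *Fix $K,\kappa,\beta$, the law of $W$, and $\bar p<1$. Suppose that $\Psi(0)>\bar p$ implies $\Psi''(0)\le0$, for all arcs in all models satisfying Assumption 1 with $R\succ0$. Then $\mathcal C(p)$ is convex for $\bar p<p<1$ in all models satisfying Assumption 1. If the hypothesis holds only for arcs with $a\ge0$, the conclusion holds for $\mathcal C_+(p)$.*

### 2.3 Gaussian distribution functions along an arc

Let $R\succ0$ and fix an arc. By Assumption 1,
$$(Gx,Gx')\overset d=(Y+AZ,\;Y'+BZ),\qquad AA^T,\;BB^T\preceq(\kappa-1)R,\tag{2}$$
where $Y,Y'\sim\mathcal N(0,R)$ and the standard Gaussian vector $Z$ are independent. Put
$$F(t,y):=\mathbb P(Gx(t)\le y),\qquad U:=-\ln F,\qquad C:=\operatorname{Cov}(Gx)=R+AA^T.$$
Gradients are taken in $y$.

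**Proposition 3.** *Let $y(t)$ be a smooth curve, and let $\dot F,\ddot F$ be the derivatives of $t\mapsto F(t,y(t))$. At $t=0$,*
$$\ddot F\le\Big(1-\frac1{4U}\Big)\frac{\dot F^2}{F}+\nabla F\cdot(\ddot y+y)+\operatorname{tr}(R\nabla^2F)+4(\kappa-1)FU.\tag{3}$$

This inequality holds at every probability level and in every dimension, so it can be integrated over all values of $W$.

## 3 Eventual convexity under skewed distributions

### 3.1 Concavity of $\Psi$

**Assumption 2.** On some interval $[w^*,\infty)$ with $w^*>0$, the law of $W$ has a positive $C^1$ density $f$ satisfying
$$-\frac{wf'(w)}{f(w)}\ge1+\max\big\{32\kappa^2,\;8\beta\sqrt{\kappa w}\big\}.\tag{4}$$

The law of $W$ below $w^*$ is arbitrary. Define
$$p^*:=1-\tfrac12\,\Phi(-4\kappa)\,\mathbb P(W\ge2w^*).\tag{5}$$

In this subsection we use a truncated law. We suppose that $W$ takes values in $[1/n,n]$, where $1/n<w^*<n/2$, and that (4) holds on $[w^*,n]$. The number $p^*$ refers to this law. We also suppose $R\succ0$, and fix an arc with $a\ge0$ and $\Psi(0)>p^*$. Since $\Psi(0)>1/2$ and $a\ge0$, every $b_i$ is positive.

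Let $\nu$ be the law of $s=-\frac12\ln W$, and write $r=e^{-s}$. Put
$$s_0=-\tfrac12\ln n,\qquad s_1=-\tfrac12\ln(2w^*),\qquad s_2=s_1+\tfrac18,\qquad s_3=s_1+\tfrac14 .$$
Then $s_3<-\frac12\ln w^*$. On $[s_0,s_3]$ the measure $\nu$ has a density $\rho$, and (4) becomes
$$\ell:=\rho'/\rho\ \ge\ \ell_0:=\max\{64\kappa^2,\;16\sqrt\kappa\,\beta r\}.\tag{6}$$

We have $\Psi(t)=\int\mathcal F(t,s)\,d\nu(s)$, where
$$\mathcal F(t,s):=F(t,y(t,s)),\qquad y(t,s):=e^sb(t)-e^{-s}a(t).$$
From now on all quantities are evaluated at $t=0$ and regarded as functions of $s$. Put $y^*:=e^sb+e^{-s}a$. Then $y_i^*>0$, $|y_i|\le y_i^*$, and
$$y_s=y^*,\qquad y_{ss}=y,\qquad y_{tt}=-y,\qquad y_{ts}=y_t+2ra'.\tag{7}$$
We use the notation
$$q=1-F,\quad g=y\cdot\nabla F,\quad h=F\operatorname{tr}(R\nabla^2U),\quad J=\mathcal F_s=\sum_iF_iy_i^*,\quad T=\sum_i\frac{F_i}{y_i^*},$$
$$\mathcal H=\int h\,d\nu,\qquad \mathcal T=\int_{s_0}^{s_2}\ell\,T\,d\nu .$$

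The matrices $H=F\nabla^2U$ and $Q=\nabla F\nabla F^T/F$ are positive semidefinite, and $\nabla^2F=Q-H$. Lemma 1 gives $\operatorname{tr}(CQ)\le2FU\le2q$ and $g=\operatorname{tr}(CH)-\operatorname{tr}(CQ)$. Using also $R\preceq C\preceq\kappa R$ and the Cauchy–Schwarz inequality, we get
$$-h\le\operatorname{tr}(R\nabla^2F)\le-h+2q,\qquad g\le\min\{\kappa h,J\},\qquad \Big(\sum_iF_i\Big)^2\le JT.\tag{8}$$
Since $J>0$, the function $q$ decreases in $s$. Thus $1-\Psi(0)\ge q(s_1)\,\mathbb P(W\ge2w^*)$, and (5) gives
$$q(s)\le\tfrac12\Phi(-4\kappa)\qquad\text{for }s\ge s_1.\tag{9}$$
In particular, $U\le1/128$ for $s\ge s_1$.

**Lemma 4.** $\displaystyle \Psi''(0)\le-\frac{127}{128}\mathcal H+\frac1{32}\mathcal T+4\kappa\,(1-\Psi(0)).$

*Proof.* For $v\in\mathbb R$ define
$$d:=\frac{\mathcal F_t+vJ}{F},\qquad E:=2r\,\nabla F\cdot a'-\partial_tF,$$
where $\partial_tF$ is the partial derivative with $y$ held fixed. Thus $\mathcal F_t=\partial_tF+\nabla F\cdot y_t$.

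Apply Proposition 3 to the curve $t\mapsto y(t,s+tv)$. For this curve $\dot F=Fd$. By (7) and $g\le J$,
$$\nabla F\cdot(\ddot y+y)=2v\,\nabla F\cdot(y_t+2ra')+v^2g\le2vFd-v^2J+2vE .$$
Together with (8), this gives
$$\mathcal F_{tt}+2v\mathcal F_{ts}+v^2\mathcal F_{ss}\le\Big(1-\frac1{4U}\Big)Fd^2+2vFd-v^2J+2vE-h+(4\kappa-2)q.\tag{10}$$
For $s\ge s_2$ we take $v=0$. Since $U\le1/4$ there,
$$\mathcal F_{tt}\le-h+(4\kappa-2)q.\tag{11}$$

On $[s_0,s_2]$, let $v=v(s)$ be continuous and piecewise $C^1$, with $v(s_0)=v(s_2)=0$. Put
$$\mathcal J:=\rho\,\big(2v\mathcal F_t+v^2J+v^2F\big),\qquad \zeta:=v'+(\ell+1)v .$$
Differentiation gives
$$\mathcal J'/\rho=2(v'+\ell v)F(d+v)-\ell v^2(J+F)+v^2J+2v\mathcal F_{ts}+v^2\mathcal F_{ss}.$$
We insert (10) and use $2vE-\ell v^2(J+F)\le E^2/(\ell(J+F))$. The result is
$$\mathcal F_{tt}+\frac{\mathcal J'}\rho\le F\mathcal R+\frac{E^2}{\ell(J+F)}-h+(4\kappa-2)q,\tag{12}$$
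where
$$\mathcal R:=\Big(1-\frac1{4U}\Big)d^2+2\zeta(d+v)-2v^2 .$$

We now choose $v$ so that $\int_{s_0}^{s_2}F\mathcal R\,d\nu\le0$. On $[s_0,s_1]$, let $v$ solve the linear equation
$$v'+(\ell+1+J/F)\,v=-\mathcal F_t/F,\qquad v(s_0)=0 .$$
Its coefficients are continuous, and it says that $\zeta=-d$. Hence $\mathcal R\le-(d+v)^2-v^2\le0$.

On $[s_1,s_2]$, put $\tau=8(s_2-s)$ and $v=c\,\tau/(e^s\rho)$, where the constant $c$ makes $v$ continuous at $s_1$. Then $\zeta=-8c/(e^s\rho)$. Since $1-\frac1{4U}\le-\frac1{8U}$ here, we have $\mathcal R\le8U\zeta^2+2\zeta v$. Using $U\le1/128$ and $1/2\le F\le1$, we obtain
$$\rho F\mathcal R\le\frac{8c^2}{e^{2s}\rho}\,F\,(64U-2\tau)\le\frac{8c^2}{e^{2s}\rho}\Big(\frac12-\tau\Big).$$
The first factor is nonincreasing by (6). The second is increasing and has mean zero on $[s_1,s_2]$. So the integral of the product is at most zero.

The function $\mathcal J$ is continuous and vanishes at $s_0$ and $s_2$. Integrating (11) and (12) therefore gives
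$$\Psi''(0)\le\int_{s_0}^{s_2}\frac{E^2}{\ell(J+F)}\,d\nu-\mathcal H+(4\kappa-2)(1-\Psi(0)).\tag{13}$$

It remains to bound $E$. For every positive semidefinite matrix $L$, the Cauchy–Schwarz inequality and (2) give
$$|\operatorname{tr}(B^TLA)|^2\le(\kappa-1)\operatorname{tr}(RL)\operatorname{tr}(AA^TL)\le\frac\kappa4\big(\operatorname{tr}(CL)\big)^2 .$$
By Lemma 1(a), $\partial_tF=\operatorname{tr}(B^T(Q-H)A)$. Hence $|\partial_tF|\le\frac{\sqrt\kappa}2(g^++4FU)$, where $g^+=\max\{g,0\}$. Also $FU^2\le q$, because $U^2\le e^U-1$. By (8) and Cauchy–Schwarz,
$$\frac{E^2}{J+F}\le8\beta^2r^2T+\frac\kappa2\Big(\frac{(g^+)^2}J+16FU^2\Big)\le8\beta^2r^2T+\frac{\kappa^2}2h+8\kappa q .$$
By (6), the integrand in (13) is at most $\ell T/32+h/128+q/8$. This proves the lemma. ∎

**Lemma 5.** $\mathcal T\le2\mathcal H$ *and* $1-\Psi(0)\le\dfrac{3}{16\kappa}\mathcal H$.

*Proof.* For $i\ne j$ we have $F_{ij}\ge0$ and $y_j^*/y_i^*+y_i^*/y_j^*\ge2\ge2R_{ij}$. Therefore
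$$T'=\sum_{i,j}F_{ij}\frac{y_j^*}{y_i^*}-\sum_i\frac{F_iy_i}{(y_i^*)^2}\ge\operatorname{tr}(R\nabla^2F)-T\ge-h-T .$$
Thus $(\rho T)'\ge\rho\,((\ell-1)T-h)$. For every $\sigma\in[s_2,s_3]$, it follows that
$$\int_{s_0}^{s_2}(\ell-1)T\,d\nu\le\rho(\sigma)T(\sigma)+\mathcal H .$$
On $[s_2,s_3]$, (9) and Lemma 1(c) give $y_i^*\ge y_i\ge4\kappa$. Hence $T\le g/(16\kappa^2)\le h/16$ there. Averaging over $\sigma$ bounds the right-hand side by $\frac32\mathcal H$. Since $\ell\ge64$, we get $\mathcal T\le\frac{64}{63}\cdot\frac32\mathcal H\le2\mathcal H$.

For the second claim, recall that $1-\Psi(0)=\int q\,d\nu$. Where $q\le\Phi(-4\kappa)$, Lemma 1(c) and (8) give $q\le h/(16\kappa)$. At every other point, (9) gives $s<s_1$ and
$$q(s)\le2\big(q(s)-q(s_1)\big)=2\int_s^{s_1}J(\sigma)\,d\sigma .$$
Since $\ell_0$ is nonincreasing, (6) implies $\nu([s_0,\sigma])\le\rho(\sigma)/\ell_0(\sigma)$ for $\sigma\le s_1$. By Fubini's theorem,
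$$1-\Psi(0)\le\frac{\mathcal H}{16\kappa}+\int_{s_0}^{s_1}\frac{2J}{\ell_0}\,d\nu .$$
By (8), $J=g+2r\nabla F\cdot a\le\kappa h+2\beta r\sqrt{JT}$, so $J\le2\kappa h+4\beta^2r^2T$. Then (6) gives
$$\frac{2J}{\ell_0}\le\frac h{16\kappa}+\frac{\ell T}{32\kappa}.$$
The second claim now follows from the first. ∎

### 3.2 Convexity of $S(p)$ under NMVM distributions

**Theorem 6.** *Let $V$ be given by (1), suppose that Assumptions 1 and 2 hold, and define $p^*$ by (5). Then $\mathcal C_+(p)$ is convex for every $p\in(p^*,1)$. In particular, if $\Gamma x\ge0$ on $X$, then $S(p)$ is convex for every such $p$, whatever $K$, $N$, $M$, $D$ and $R$ are.*

*Proof.* For a truncated law as in Section 3.1, Lemmas 4 and 5 give
$$\Psi''(0)\le\Big(-\frac{127}{128}+\frac1{16}+\frac34\Big)\mathcal H\le0,$$
and Lemma 2 applies.

In general, condition $W$ on $[1/n,n]$. Inequality (4) is preserved on $[w^*,n]$. The resulting thresholds $p_n^*$ tend to $p^*$, and the resulting probability functions satisfy $\varepsilon_n:=\sup|P_n-P|\to0$. Take two points of $\mathcal C_+(p)$. For large $n$ we have $p-\varepsilon_n>p_n^*$, so $P_n\ge p-\varepsilon_n$ on the segment between them. Letting $n\to\infty$ gives $P\ge p$ on the segment. ∎

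**Remark 2.** For a GIG law, $-wf'/f=\psi w/2+1-\lambda-\chi/(2w)$. If $\psi>0$, Assumption 2 holds with $w^*=O(\kappa^2+\kappa\beta^2)$. Hence
$$-\ln(1-p^*)=O(\kappa^2+\kappa\beta^2),\tag{14}$$
with a constant depending only on $(\lambda,\chi,\psi)$. The constants in (4) and (5) are not optimized. They give levels much closer to one than those used in applications.

### 3.3 Convexity under GH distributions with arbitrary skewness

For a fixed number of rows, the sign condition can be removed. The argument below is related to the radial method of [5], but it dilates the mixing variable together with the constraint values.

**Theorem 7.** *Let $W$ be GIG with $\psi>0$, and suppose that Assumption 1 holds. Put*
$$\omega=\sqrt{\kappa+\beta^2/\psi},\qquad b^*=2\omega\max\Big\{\sqrt\chi,\ \frac{K+2|\lambda|+4\omega^2}{\sqrt\psi}\Big\},\qquad p_K=\mathbb E\,\Phi\Big(\frac{b^*+\beta W}{\sqrt W}\Big)<1 .$$
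*Then $\mathcal C(p)$ is convex for $p\in(p_K,1)$. Hence $S(p)$ is convex for these $p$ and all $M$, $D$ and $X$.*

*Proof.* We verify the hypothesis of Lemma 2. Let $R\succ0$ and $\Psi(0)>p_K$. If $b_i\le b^*$, then row $i$ alone holds with probability at most $p_K$. So $b_i>b^*$ for every $i$.

Put $\Xi=Wa+\sqrt WGx$ and $\Delta=Wa'+\sqrt WGx'-b'$. For small $t$ we have $\Psi(t)=\mathbb P(\Xi+\Delta\tan t\le b)$. Therefore
$$\Psi''(0)=\sum_{i,j}\partial_{b_i}\partial_{b_j}\mathbb E\big[\Delta_i\Delta_j\mathbf 1_{\{\Xi\le b\}}\big].$$
Conditionally on $W=w$, this is an identity for a nondegenerate Gaussian vector. The derivatives used here and below are bounded, locally uniformly, by a polynomial in $w$ and $1/w$ times $e^{-c/w}$ with $c>0$, because $b>0$. They can therefore be integrated over $W$.

For $i\ne j$, the mixed derivative integrates $\Delta_i\Delta_j$ against a positive measure. Since $2\Delta_i\Delta_j\le\Delta_i^2b_j/b_i+\Delta_j^2b_i/b_j$, we obtain
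$$\Psi''(0)\le\sum_i\frac1{b_i}\,\frac{d}{dc}I_i(cb)\Big|_{c=1},\qquad I_i(b):=\partial_{b_i}\mathbb E\big[\Delta_i^2\mathbf 1_{\{\Xi\le b\}}\big].$$

The density of $(W,\Xi)$ is
$$\pi(w,z)\propto w^{\lambda-1-K/2}e^{-(\chi/w+\Theta)/2},\qquad \Theta:=\psi w+\frac{(z-wa)^TC^{-1}(z-wa)}w .$$
Gaussian regression and (2) give
$$\mathbb E[\Delta_i^2\mid W=w,\ \Xi=z]=(m_i-b_i')^2+w\sigma_i^2,$$
where $m_i$ is linear in $(w,z)$ and $\sigma_i^2\ge1$ is a constant. By Cauchy–Schwarz,
$$|m_i|\le\omega\sqrt{w\Theta},\qquad |z_i|\le\omega\sqrt{w\Theta}.\tag{15}$$

The number $I_i(b)$ is the integral of this conditional moment times $\pi$ over the $K$-dimensional face $\{w>0,\ z\le b,\ z_i=b_i\}$. Substitute $(cw,cz)$ for $(w,z)$ in $I_i(cb)$. The derivative at $c=1$ is then the integral over the same face of $\pi$ times
$$-L(m_i-b_i')^2+2(m_i-b_i')m_i-(L-1)w\sigma_i^2,\qquad L:=\frac{\Theta-\chi/w-K}2+1-\lambda.\tag{16}$$
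On the face, (15) gives $b_i^2\le\omega^2w\Theta\le\omega^2\Theta^2/\psi$. Since $b_i>b^*$, it follows that $\chi/w\le\Theta/4$ and $\Theta\ge2(K+2|\lambda|+4\omega^2)$. Hence
$$L-1\ge\Theta/8+2\omega^2\ge\omega\sqrt\Theta .$$
By (15), the first expression in (16) is at most $m_i^2/L-(L-1)w\le0$. Thus $\Psi''(0)\le0$. ∎

The case $K=1$ also covers rows that have different mixing laws and are linked by a fixed copula.

**Corollary 8.** *Let $v_1,\dots,v_K$ be GH rows with parameters $(\lambda_i,\chi_i,\psi_i)$, $\psi_i>0$. Suppose that their dispersion matrices satisfy $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$ and their skewness vectors satisfy $\Gamma_i^T\Sigma^{-1}\Gamma_i\le\beta^2$. Let $\mathsf C$ be a quasi-concave copula, for example an Archimedean one. Then*
$$\big\{x\in X:\mathsf C\big(\mathbb P(v_1^Tx\le D_1),\dots,\mathbb P(v_K^Tx\le D_K)\big)\ge p\big\}$$
*is convex whenever $p<1$ exceeds each of the one-row thresholds given by Theorem 7.*

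*Proof.* A copula is at most its smallest argument. So on a piece of an arc where the copula exceeds all the one-row thresholds, each row probability is concave. Since $\mathsf C$ is nondecreasing and quasi-concave, the composition is quasi-concave there. This is the only consequence of concavity used in the proof of Lemma 2. The limits in that proof pass through the continuous nondecreasing function $\mathsf C$. ∎

## 4 Examples about the best threshold

Fix the law of $W$. Let $p_+(\kappa,\beta)$ be the smallest $\bar p\in[0,1]$ such that $S(p)$ is convex for all $p\in(\bar p,1)$, in every instance that satisfies Assumption 1 and has $\Gamma x\ge0$ on $X$. This is the best uniform threshold. Accordingly, the data in the examples below may depend on $p$.

In all the examples $N=2$ and $G$ has independent standard normal entries, so $\kappa=1$. The set $X$ is the segment of points $x^\theta=(1,\varepsilon\theta)$, $0\le\theta\le1$. Any vector $b^\theta$ that is affine in $\theta$ equals $D-Mx^\theta$ for suitable $M$ and $D$.

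### 4.1 The tail condition and the order of the threshold

**Lemma 9.** *There are absolute constants $C_1,\varepsilon_0>0$ with the following property. Let $\sqrt W$ have a positive $C^1$ density $\hat f$ on $[r_1,\infty)$, where $r_1\ge1$. Then there is $n_0$ such that the conditions*
$$r_0\ge2r_1,\qquad \alpha r_0\ge n_0,\qquad |\hat f'/\hat f|\le\varepsilon_0\alpha\ \text{ on }[r_1,2r_0]$$
*imply $p_+(1,C_1\alpha)\ge\mathbb P(\sqrt W\le r_0)$. Two rows suffice.*

*Proof.* For independent standard normal $Y_1,Y_2$, put
$$e(a,\delta,\sigma)=\mathbb E\max_{i=1,2}\frac{\sigma Y_i-\delta_i}{a_i},\qquad a>0 .$$
Its sign does not change when $a$ is multiplied by a positive number. For $a^0=\delta^0=(1,1)$ we have $e(a^0,\delta^0,1)=\pi^{-1/2}-1<0$. For $\hat a=(1,k)$, the value $e(\hat a,\delta^0,1)$ tends to $\mathbb E(Y_1-1)^+>0$ as $k\to\infty$. Fix $k$ for which it is positive, and then fix $\delta^1>0$ with $e(\hat a,\delta^1,1)<0$.

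Put $a^1=\theta_0^{-2}\hat a$, and let $(a^\theta,\delta^\theta)$ interpolate linearly between $(a^0,\delta^0)$ and $(a^1,\delta^1)$. As $\theta_0\to0$, we have $\theta_0a^{\theta_0}\to\hat a$ and $\delta^{\theta_0}\to\delta^0$. We can therefore fix $\theta_0$, and then $\varepsilon$, so that
$$e_\theta:=e(a^\theta,\delta^\theta,\sigma_\theta),\qquad\sigma_\theta:=|x^\theta|,$$
is negative at $\theta=0,1$ and positive at $\theta=\theta_0$. All these choices are absolute.

Define $\Gamma$ by $\Gamma x^\theta=\alpha a^\theta$. Its rows have norm at most $C_1\alpha$. Put $b^\theta=\alpha a^\theta r_0^2+\delta^\theta r_0$ and $n=\alpha r_0$. Solving two quadratic inequalities shows that the system holds exactly when $\sqrt W\le r_0-\xi/\alpha$, where
$$\xi=\max_i\Bigg(n+\frac{\sigma_\theta Y_i-\sqrt{\sigma_\theta^2Y_i^2+4(a_i^\theta)^2n^2+4a_i^\theta\delta_i^\theta n}}{2a_i^\theta}\Bigg).$$
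We have $|\xi|\le C_2(1+|Y_1|+|Y_2|)$ with an absolute $C_2$. By dominated convergence, $\mathbb E\xi\to e_\theta/2$ as $n\to\infty$.

Let $p=\mathbb P(\sqrt W\le r_0)$. On the event $|\xi|\le n/2$, the conditional value of $\frac{\alpha}{\hat f(r_0)}(p-P(x^\theta,b^\theta))$ given $Y_1,Y_2$ is
$$\int_0^\xi\frac{\hat f(r_0-u/\alpha)}{\hat f(r_0)}\,du .$$
This differs from $\xi$ by at most $|\xi|(e^{\varepsilon_0|\xi|}-1)$. The complementary event has probability $O(e^{-cn^2})$, while $\alpha/\hat f(r_0)\le ne^{\varepsilon_0n}/\hat f(r_1)$. Consequently, as $n\to\infty$,
$$\frac\alpha{\hat f(r_0)}\big(p-P(x^\theta,b^\theta)\big)=\frac{e_\theta}2+O(\varepsilon_0)+o(1),$$
with an absolute constant in $O(\varepsilon_0)$. For small $\varepsilon_0$ and large $n$, the set $S(p)$ contains $x^0$ and $x^1$ but not $x^{\theta_0}$. ∎

**Theorem 10.** *There is an absolute constant $C_0$ such that the following statements hold.*

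*(a) Let $W$ have a positive $C^1$ density near infinity, and suppose that*
$$\Lambda_W:=\lim_{w\to\infty}\frac{-\sqrt w\,f'(w)}{f(w)}\in[0,\infty]$$
*exists. Then $p_+(\kappa,\beta)<1$ if $8\sqrt\kappa\,\beta<\Lambda_W$, and $p_+(\kappa,\beta)=1$ if $\beta>C_0\Lambda_W$. In particular, $p_+(\kappa,\beta)<1$ for all $\beta$ if and only if $\Lambda_W=\infty$.*

*(b) Let $W$ be GIG. If $\psi=0$, then $p_+(\kappa,\beta)=1$ for every $\beta>0$. If $\psi>0$, there are $c_1,c_2>0$, depending only on $\lambda,\chi,\psi,\kappa$, such that for all large $\beta$*
$$e^{-c_2\beta^2}\le1-p_+(\kappa,\beta)\le e^{-c_1\beta^2}.$$

*Proof.* Note first that $p_+(\kappa,\beta)\ge p_+(1,\beta)$.

(a) If $8\sqrt\kappa\beta<\Lambda_W$, then (4) holds for large $w$, and Theorem 6 applies. For the converse, $\hat f(r)=2rf(r^2)$ satisfies $\hat f'/\hat f\to-2\Lambda_W$. Take $C_0=2C_1/\varepsilon_0$ and $\alpha=\beta/C_1$. If $\beta>C_0\Lambda_W$, we can choose $r_1$ so that Lemma 9 applies to all large $r_0$. Let $r_0\to\infty$.

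(b) If $\psi=0$, then $\Lambda_W=0$. If $\psi>0$, the lower bound is (14). For the upper bound, $|\hat f'/\hat f|\le cr$ on $[1,\infty)$ for some $c$. Lemma 9 with $\alpha=\beta/C_1$ and $r_0=\varepsilon_0\alpha/(2c)$ gives $1-p_+\le\mathbb P(W>r_0^2)\le e^{-c_1\beta^2}$ for large $\beta$. ∎

For example, if $f(w)\propto e^{-w^\tau}$, a uniform threshold exists for every skewness exactly when $\tau>1/2$.

### 4.2 The sign condition

**Theorem 11.** *Let $W$ be GIG, $\beta>0$ and $\bar p<1$. Without the condition $\Gamma x\ge0$, there is an instance satisfying Assumption 1 with $\kappa=1$ in which $S(p)$ is nonconvex for some $p>\bar p$. Thus the threshold in Theorem 7 cannot be chosen independently of $K$.*

*Proof.* Fix large numbers $\bar r$ and $\bar d\ge2$, and put $L=\sqrt{2\ln m}$. We use three groups of rows:

- $m$ rows with $\Gamma_i=(-\beta,0)^T$ and $b_i=\bar rL$;
- $m'$ rows with $\Gamma_i=0$ and $b_i=c\sqrt{2\ln m'}$;
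- one row with $\Gamma_i=0$ and $b_i=d$.

The parameters $(c,d)$ will be affine in $\theta$. As $\varepsilon\to0$ and then $m'\to\infty$, the probability of the system tends to
$$\Pi(c,d)=\int_0^ck_m(r)\,\Phi(d/r)\,\hat f(r)\,dr,\qquad k_m(r):=\Phi(\bar rL/r+\beta r)^m .$$

As $m\to\infty$, $k_m(r)\to1$ for $r<\bar r$. We choose $\bar r$ and $\bar d$ so that $\Pi_0:=\Pi(4\bar r,\bar d)>\bar p$ for all large $m$. For large $m$ we also have
$$k_m\le\Phi(L/2)^m\le e^{-\sqrt m}\ \text{ on }\Big[4\bar r,\frac L{4\beta}\Big],\qquad k_m\ge\frac12\ \text{ on }\Big[\frac{2L}\beta,\frac{3L}\beta\Big].$$
Put $\eta=\frac14\mathbb P(2L/\beta\le\sqrt W\le3L/\beta)$. The GIG density gives $\eta\ge m^{-C_3}$ for some $C_3$. There is also $c_0>0$, independent of large $m$, such that $c_0\le\partial_d\Pi(4\bar r,d)\le1$ for $d\in[\bar d-1,\bar d]$.

Let $(c,d)$ run from $(4\bar r,\bar d)$ at $\theta=0$ to $(3L/\beta,\bar d-\eta)$ at $\theta=1$. At the second endpoint,
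$$\Pi\ge\Pi(4\bar r,\bar d-\eta)+\eta\ge\Pi_0 .$$
At $\theta=1/24$ we have $c\le L/(4\beta)$ for large $m$, so
$$\Pi\le\Pi_0-c_0\eta/24+e^{-\sqrt m}<\Pi_0 .$$
Choose $p>\bar p$ strictly between this intermediate value and $\Pi_0$. For large $m'$ and small $\varepsilon$, the set $S(p)$ contains $x^0$ and $x^1$ but not $x^{1/24}$. ∎

## 5 Conclusion

For normal mean-variance mixture matrices, we proved that the joint chance constraint is convex on the cone of nonnegative skewness above a threshold determined by the mixing law, $\kappa$ and $\beta$. Among mixing laws for which $\Lambda_W$ exists, such thresholds exist for every skewness exactly when $\Lambda_W=\infty$. In the GH family this means $\psi>0$, and the best threshold is then $1-e^{-\Theta(\beta^2)}$. These GH laws also give eventual convexity outside the cone, with a threshold that must depend on the number of rows. The true growth of that threshold with $K$, and constants small enough for the usual confidence levels, remain open.

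## Appendix A. Proofs of the results of Section 2

Throughout, $\gamma$ denotes the standard Gaussian measure and $\|\cdot\|$ the Hilbert–Schmidt norm.

*Proof of Lemma 1.* (a) The signs follow by differentiating the integral that defines $F$. The covariance formula is the heat equation for the Gaussian density. The last identity follows from it, because $F$ is unchanged when $(y,C)$ is replaced by $(cy,c^2C)$.

(b) Let $\mathcal K=\{z:C^{1/2}z\le y\}$, and let $\bar z$ be its Gaussian barycenter. Then $C^{1/2}\nabla U=\bar z$. Jensen's inequality gives
$$e^{|\bar z|^2}\le\frac1F\int_{\mathcal K}e^{\bar z\cdot z}\,d\gamma\le\frac{e^{|\bar z|^2/2}}F,$$
which is the first claim.

By Ehrhard's inequality [14], $\Phi^{-1}\circ F$ is concave. For the second claim it therefore suffices to show that $\eta=-\ln\Phi$ satisfies $2\eta\eta''\ge\eta'^2$. Put $l=\varphi/\Phi$ and $m(u)=u+l(u)>0$. Then $\eta'=-l$, $\eta''=lm$ and $m'=1-lm$. We must show that $k:=2\eta-l/m\ge0$.

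The function $\Phi_2=\frac12(1+um)\Phi$ is the second primitive of $\Phi$ from $-\infty$, and $\Phi_2'=m\Phi$. Such primitives of log-concave functions are log-concave, so $\Phi_2\Phi\le m^2\Phi^2$. This says $1+um\le2m^2$, that is, $m'\le m^2$. Hence $k'=l\,(m'/m^2-1)\le0$. Since $k(+\infty)=0$, we get $k\ge0$.

(c) Each half-space defining $\mathcal K$ has measure at least $\Phi(u)$. So $y_i\ge u\sqrt{C_{ii}}\ge u$, and $\mathcal K$ contains the centered ball of radius $u$. Thus $(1+\varepsilon)\mathcal K$ contains the $\varepsilon u$-neighborhood of $\mathcal K$. By the Gaussian isoperimetric inequality [15], this neighborhood has measure at least $\Phi(u+\varepsilon u)$. Differentiating at $\varepsilon=0$ gives $y\cdot\nabla F\ge u\varphi(u)\ge u^2\Phi(-u)$. ∎

*Proof of Lemma 2.* Let $(x^0,b^0)$ and $(x^1,b^1)$ belong to the set in question, and let $\mathbf 1=(1,\dots,1)^T$.

Suppose first that $R\succ0$ and that $x^0,x^1$ are linearly independent. For $c\ge0$, let $m(c)$ be the minimum of $P$ on the segment joining $(x^0,b^0+c\mathbf 1)$ to $(x^1,b^1+c\mathbf 1)$. The function $m$ is continuous and tends to one. If $m(0)<p$, choose $c$ with $\bar p<m(c)<p$. Dividing each point by $\sqrt{x^T\Sigma x}$ turns this segment into a piece of an arc. Any point of an arc can serve as its starting point, so $\Psi$ is concave on this piece. Its values at both ends are at least $p$, which contradicts $m(c)<p$.

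In general, append two independent $\mathcal N(0,R)$ columns to $G$ and two zero columns to $\Gamma$, and replace $\Sigma$ by $\hat\Sigma=\Sigma\oplus I_2$. Then replace the enlarged matrix $G$ by $\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,G'$, where $G'$ is an independent centered Gaussian matrix with covariance $I\otimes\hat\Sigma$. Assumption 1 holds with the same $\kappa,\beta$ and with correlation matrix $(1-\varepsilon)R+\varepsilon I\succ0$.

Use the linearly independent decisions $(x^0,\varepsilon,0)$ and $(x^1,0,\varepsilon)$, with right-hand sides $b^0+c\mathbf 1$ and $b^1+c\mathbf 1$, where $c>0$. Fix $p'\in(\bar p,p)$. As $\varepsilon\to0$ the random constraint values converge almost surely, so both probabilities exceed $p'$ for small $\varepsilon$. By the first case, the probability is at least $p'$ along the whole segment. Since orthants are closed, this bound persists as $\varepsilon\to0$. Finally let $c\downarrow0$ and $p'\uparrow p$. ∎

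The next lemma combines the transport computation of Talagrand [16] and Cordero-Erausquin [17] with Gaussian integration by parts. Courtade and Fathi [18] use a related combination of transport and integration by parts.

**Lemma 12.** *Let $\Lambda\ge0$ be smooth and convex, let $d\mu\propto e^{-\Lambda}d\gamma$ be a probability measure, and put $\mathcal D=\int\ln\frac{d\mu}{d\gamma}\,d\mu$. Every smooth compactly supported vector field $\xi$ satisfies*
$$\big(\mathbb E_\mu[\nabla\Lambda\cdot\xi]\big)^2\le2\mathcal D\;\mathbb E_\mu\big[|\xi|^2+\|\nabla\xi\|^2\big].$$

*Proof.* Let $S$ be the Brenier map from $\gamma$ to $\mu$. By Caffarelli's contraction theorem [19], $S$ is Lipschitz and $0\preceq\nabla S\preceq I$ almost everywhere. The change of variables equation holds almost everywhere [20]. Integrating its logarithm, and integrating by parts, gives
$$\mathcal D=\int\Big(\tfrac12|S-z|^2+\operatorname{tr}(\nabla S-I)-\ln\det\nabla S\Big)d\gamma\ge\frac12\int\big(|S-z|^2+\|I-\nabla S\|^2\big)d\gamma .$$
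Here we used $\sigma-1-\ln\sigma\ge(1-\sigma)^2/2$ on $(0,1]$. Integrating by parts first under $\mu$ and then under $\gamma$, we get
$$\mathbb E_\mu[\nabla\Lambda\cdot\xi]=\mathbb E_\mu[\operatorname{div}\xi-z\cdot\xi]=\int\Big(\operatorname{tr}\big(\nabla\xi(S)(I-\nabla S)\big)+(z-S)\cdot\xi(S)\Big)d\gamma .$$
The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 3.* Let $F_0=e^{-U_0}$ be the distribution function of $\mathcal N(0,R)$. Put
$$\Lambda(t,z)=U_0\big(y(t)-(A\cos t+B\sin t)z\big).$$
By (2), $F(t,y(t))=\int e^{-\Lambda}d\gamma$. The first two derivatives of $F_0$ are bounded, so we may differentiate under the integral. At $t=0$, let $d\mu=e^{-\Lambda}d\gamma/F$, and write $\mathbb E$ for expectation under $\mu$. Then
$$\dot U=\mathbb E\Lambda_t,\qquad \ddot U=\mathbb E\Lambda_{tt}-\operatorname{Var}\Lambda_t,\qquad \mathbb E\Lambda+\mathcal D=U .$$
The variance is finite by Lemma 1(b).

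We use the $L^2$ method as in [21]. Let $\mathcal Lu=\Delta u-(z+\nabla\Lambda)\cdot\nabla u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\mu)$; see [21]. Hence
$$\operatorname{Var}\Lambda_t=\sup_u\big(2\,\mathbb E[\Lambda_t\,\mathcal Lu]-\mathbb E(\mathcal Lu)^2\big).$$
With $\xi=\nabla u$, integration by parts gives $\mathbb E[\Lambda_t\mathcal Lu]=-\mathbb E[\nabla\Lambda_t\cdot\xi]$ and
$$\mathbb E(\mathcal Lu)^2=\mathbb E\big[\|\nabla\xi\|^2+|\xi|^2+\xi^T\nabla^2\Lambda\,\xi\big].$$
Put $k=\dot y-Bz-A\xi$, and evaluate the derivatives of $U_0$ at $y-Az$. The chain rule yields
$$\ddot U=\inf_u\Big(\mathcal E(\xi)+\mathbb E\big[\nabla U_0\cdot(\ddot y+Az-2B\xi)\big]\Big),\qquad \mathcal E(\xi):=\mathbb E\big[k^T\nabla^2U_0\,k+|\xi|^2+\|\nabla\xi\|^2\big].\tag{17}$$

We estimate the terms of (17) in turn. First, $\dot U=\mathbb E[\nabla U_0\cdot k]-\mathbb E[\nabla\Lambda\cdot\xi]$. Lemma 1(b), Lemma 12 and Cauchy–Schwarz give
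$$\dot U^2\le(2\,\mathbb E\Lambda+2\mathcal D)\,\mathcal E(\xi)=2U\,\mathcal E(\xi).$$
Second, (2), Lemma 1(b) and $\mathbb E\Lambda\le U$ give
$$2\,\mathbb E|\nabla U_0\cdot B\xi|\le\tfrac12\mathbb E|\xi|^2+2\,\mathbb E|B^T\nabla U_0|^2\le\tfrac12\mathcal E(\xi)+4(\kappa-1)U .$$
Third, write $\ddot y+Az=(\ddot y+y)-(y-Az)$. Lemma 1(a), applied to $F_0$, gives
$$\mathbb E[\nabla U_0\cdot(\ddot y+Az)]=-\frac{\nabla F\cdot(\ddot y+y)+\operatorname{tr}(R\nabla^2F)}F .$$
Substituting into (17), we obtain
$$\ddot U\ge\frac{\dot U^2}{4U}-\frac{\nabla F\cdot(\ddot y+y)+\operatorname{tr}(R\nabla^2F)}F-4(\kappa-1)U .$$
Since $\ddot F=F(\dot U^2-\ddot U)$ and $\dot F=-F\dot U$, this is (3). ∎
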